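# Exactly solvable stochastic assignment problems in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a family of quadratic assignment problems on $N\to\infty$ random points of a planar domain. The points carry finitely many colors, each pair is allowed with a color-dependent probability, and all points of prescribed colors must be moved. We prove an exact formula for the limiting optimal cost. It holds on bounded Lipschitz domains, for continuous positive densities, under a strict Hall condition which excludes the balanced bipartite problem. The cheapest permutation without fixed points of a single random set costs $2\ln 2/\pi$ per unit area. If each pair is allowed with probability $q$, the cost is the logarithm of an Euler product, which reproduces the mean field value $\zeta(2)$ as $q\to0$. Two sets of unequal size give a quantum dilogarithm, and for uniform points we obtain a planar analog of the limiting Coppersmith–Sorkin formula. The proof rests on an exact dimensional reduction, valid in the presence of odd cycles and link disorder. It also determines the single-set constant in the unit cube through an explicit eigenvalue equation.

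---

An *assignment* of $N$ points $\mathbf x_1,\dots,\mathbf x_N$ of a domain $\Omega\subset\mathbb R^d$ is a permutation $\sigma$ of their labels. Its total quadratic cost is

$$\mathcal E[\sigma]:=\sum_{i=1}^N\|\mathbf x_i-\mathbf x_{\sigma(i)}\|^2 .\tag{1}$$

Several classical problems minimize Eq. (1) under a constraint that rules out the identity. If the points form two sets and $\sigma$ must exchange them, the minimum is twice the cost of the Euclidean bipartite matching. If there is a single set and $\sigma$ must have no fixed point, we get the assignment relaxation of the traveling salesman problem. Its value is twice that of the *fractional matching problem*, the linear programming relaxation of perfect matching.

Random instances are well understood when geometry is absent. In the *random assignment problem* (RAP), whose costs are independent, Mézard and Parisi [1] found the limit $\zeta(2)$ and Aldous [2] proved it. The formula of Coppersmith and Sorkin [3] for the best $k$ pairs was proved in [4]. The single-set version has been solved as well [5, 6].

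Much less is known for points in space. Subadditivity gives the existence of limiting constants [7], but not their values. As far as we know, the published closed forms for such constants in $d\ge2$ concern locally defined graphs, while a series is available for the minimal spanning tree [8]. For matchings, Euclidean correlations have been treated as perturbations of the RAP [9].

The balanced bipartite problem in the plane is special, because its cost diverges like $\ln N$. The electrostatic theory of [10], extended to general domains and densities by Caracciolo and Sicuro [11], predicts the coefficient of this divergence. That prediction is now a theorem [12], and the leading order on the torus is known for every power $p\ge1$ of the distance [13]. However, the contribution of the shortest scales enters that theory as an undetermined cutoff [11, 14]. When the cost stays bounded, this contribution is the whole answer. Ref. [11] closes by pointing to other Euclidean problems in which disorder and geometry coexist.

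In this Letter we compute the short-scale contribution exactly, for a family of planar problems that runs from the purely Euclidean case to the mean field limit.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain of area $|\Omega|$. Let $\rho$ be a probability density, continuous and strictly positive on the closure of $\Omega$. We draw $N$ independent points from $\rho$. Each point has a prescribed color from a finite set, and the fraction of color $c$ tends to $p_c>0$. Two points of colors $c,c'$ are *linked* with probability $q_{cc'}=q_{c'c}\in[0,1]$, independently of everything else. The colors in a set $\mathcal O$, and the points carrying them, are *obligatory*.

We call $\sigma$ *admissible* if it moves every obligatory point, and if $i$ is linked to $\sigma(i)$ whenever $\sigma(i)\ne i$. Let $\mathcal E_N$ be the least cost of an admissible permutation, with $\mathcal E_N:=0$ if there is none. For a set $I$ of colors write $p(I):=\sum_{c\in I}p_c$ and $\Gamma(I):=\{c':q_{cc'}>0\text{ for some }c\in I\}$. We assume the *strict Hall condition*

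$$p(\Gamma(I))>p(I)\quad\text{for all nonempty }I\subseteq\mathcal O\text{ with }I\cap\Gamma(I)=\emptyset .\tag{2}$$

The answer involves a random graph with no geometry. Take vertices $1,2,3,\dots$, color them independently according to $p$, and link them as above. Let $R_k$ count the obligatory vertices, among the first $k$, that have *no link to an earlier vertex*. Put $R:=\lim_kR_k$. An overline denotes an average.

**Theorem 1.** *Under these assumptions an admissible permutation exists with probability tending to one, $\overline{2^R}$ is finite, and*

$$\mathcal E_N\xrightarrow{N\to\infty}\frac{2|\Omega|}{\pi}\,\ln\overline{2^{R}}\qquad\text{in }L^1 .\tag{3}$$

This follows from a more general identity. Given symmetric weights $s=(s_{ij})$ on a finite set, let

$$W(s):=\max_\sigma\sum_{i:\,\sigma(i)\ne i}s_{i\sigma(i)},\tag{4}$$

and let $K(s)$ be the number of points moved by a maximizer. Consider a homogeneous Poisson process on $\mathbb R^2$ whose points carry independent, identically distributed *types* in an arbitrary Borel space. Given the types, each pair receives an independent *gain* $g_{ij}=g_{ji}\in[-\infty,\Theta]$, whose law depends only on the two types. Here $\Theta>0$ is a constant. Define

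$$Z:=\Pr\left[\,g_{ij}\le\|\mathbf x_i\|^2+\|\mathbf x_j\|^2\ \text{ for all }i\ne j\,\right].\tag{5}$$

**Theorem 2.** *(a) For $0<\tau<1$ let*

$$s^\tau_{ij}:=g_{ij}-\|\mathbf x_i\|^2-\|\mathbf x_j\|^2+2\tau\,\mathbf x_i\cdot\mathbf x_j .\tag{6}$$

*Almost surely only finitely many of these weights are positive, and $K(s^\tau)$ is well defined. Moreover*

$$\overline{\tau^{K(s^\tau)}}=Z\qquad\text{for every }\tau\in(0,1).\tag{7}$$

*(b) Let $W_L$ be the value of Eq. (4) for the points in $[0,L]^2$, with $s_{ij}=g_{ij}-\|\mathbf x_i-\mathbf x_j\|^2$. Then*

$$\frac{W_L}{L^2}\xrightarrow{L\to\infty}-\frac2\pi\ln Z\qquad\text{in }L^1.\tag{8}$$

The probability $Z$ involves no optimization and no mutual distances. It is the partition function of a hard-core gas in dimension zero, with internal variables $\|\mathbf x_i\|^2$. The loss of two dimensions is the phenomenon found for branched polymers by Parisi and Sourlas and proved by Brydges and Imbrie [15], and we use a form of their integral formula. The step that connects it to optimal assignments is a count of the vertices of the dual polyhedron. The proofs are in the Supplemental material.

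Let us show how Eq. (3) arises. As in the mean field treatment of [5], we first allow an obligatory point to stay fixed at the price $\theta/N$. Let $V_N(\theta)$ be the resulting optimum. Put $h_i=\theta/2$ for obligatory points and $h_i=0$ for the others, and magnify lengths by $\sqrt N$. Then $NV_N(\theta)=2\sum_ih_i-W(s)$, where $s$ is as in Theorem 2(b), with $g_{ij}=h_i+h_j$ on links and $g_{ij}=-\infty$ elsewhere.

We compute $Z$ at point density $n$. For color $c$, the numbers $\varphi_i:=h_i-\|\mathbf x_i\|^2$ form a Poisson process of rate $\pi np_c$. It lives on $(-\infty,\theta/2]$ if $c\in\mathcal O$, and on $(-\infty,0]$ otherwise. Eq. (5) requires $\varphi_i+\varphi_j\le0$ on every link, so points below $-\theta/2$ play no role.

List the remaining points by increasing $|\varphi_i|$. The requirement then says that *no point with $\varphi_i>0$ is linked to an earlier one*. Given the colors and links of a list of $k$ points, exactly $2^{R_k}$ choices of signs are allowed. With $y:=\pi n\theta/2$, the mean length of the list is $y(1+p(\mathcal O))$. Hence

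$$Z=e^{-y\,p(\mathcal O)}\,\mathcal Z(y),\qquad \mathcal Z(y):=e^{-y}\sum_{k\ge0}\frac{y^k}{k!}\,\overline{2^{R_k}} .\tag{9}$$

The exponential prefactor in $Z$ cancels the contribution of $2\sum_ih_i$. Applying Eq. (8) locally gives

$$V_N(\theta)\xrightarrow{N\to\infty}\frac2\pi\int_\Omega\ln\mathcal Z\!\left(\frac{\pi\theta\rho(\mathbf x)}2\right)d\mathbf x\qquad\text{in }L^1 .\tag{10}$$

Under Eq. (2) the limits $\theta\to\infty$ and $N\to\infty$ can be exchanged, and Eq. (3) follows. The Supplemental material justifies both the local use of Eq. (8) and this exchange. We now work out some cases.

***Assignment problem on a single set.*** Take one obligatory color, with link probability $q\in(0,1]$. Eq. (2) is then void. Vertex $k+1$ has no earlier neighbor with probability $(1-q)^k$, and these events are independent. Therefore

$$\mathcal E_N\to\frac{2|\Omega|}{\pi}\sum_{k=0}^\infty\ln\left[1+(1-q)^k\right].\tag{11}$$

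For $q=1$ only the term $k=0$ survives, and we obtain

$$\boxed{\ \min_{\sigma:\ \sigma(i)\ne i\ \forall i}\ \sum_{i=1}^N\|\mathbf x_i-\mathbf x_{\sigma(i)}\|^2\ \longrightarrow\ \frac{2\ln2}{\pi}\,|\Omega|\ }\tag{12}$$

where $2\ln2/\pi=0.44127\ldots$.

The squared lengths of the short links at $\mathbf x$ form, asymptotically, a Poisson process of rate $\pi qN\rho(\mathbf x)$. Treating all lengths as independent gives the mean field estimate $\zeta(2)|\Omega|/(\pi q)$. At $q=1$, geometry thus replaces $\zeta(2)$ by $\ln4$. For $1-q=e^{-\epsilon}$, the modular transformation of the Dedekind eta function turns Eq. (11) into

$$\frac{|\Omega|}{\pi}\left[\frac{\zeta(2)}{\epsilon}+\ln2+\frac{\epsilon}{12}+O\!\left(e^{-2\pi^2/\epsilon}\right)\right],\qquad\epsilon\to0 .\tag{13}$$

So mean field theory is asymptotically exact for $q\to0$. In the variable $\epsilon$, the expansion around it stops after two corrections, and the remainder is nonperturbative.

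***Matching problem between two unequal sets.*** Take $N$ obligatory red points and $M$ nonobligatory blue points, with $N/M\to\eta\in(0,1)$. Only red–blue pairs are linked, each with probability $q>0$. Every nontrivial cycle of $\sigma$ is even and splits into two matchings. The optimum is therefore twice the cost $E_{N,M}$ of the best matching of all red points into the blue ones.

In the auxiliary graph, the number of red vertices preceded by exactly $j$ blue ones is geometric with ratio $\eta/(1+\eta)$. Each contributes a mean factor $1+(1-q)^j$ to $2^R$. Hence $\overline{2^R}=\prod_{j\ge0}[1-\eta(1-q)^j]^{-1}$, and

$$E_{N,M}\to\frac{|\Omega|}{\pi}\sum_{m=1}^\infty\frac{\eta^m}{m\,[1-(1-q)^m]} .\tag{14}$$

The sum is a quantum dilogarithm. Multiplied by $q$, it tends as $q\to0$ to $\mathrm{Li}_2(\eta)$, which is the limit of the Coppersmith–Sorkin formula for this problem.

At $q=1$ the cost is $-\frac{|\Omega|}\pi\ln(1-\eta)$. Formally setting $1-\eta\sim N^{-1/2}$ gives the law $\frac{|\Omega|}{2\pi}\ln N$ of [10–12]. This is only a consistency check, since Theorem 1 does not cover $\eta=1$.

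***The $k$-assignment problem.*** Let the two sets be uniform on $\Omega$, with all red–blue pairs allowed. Let $E_{N,M,k}$ be the least cost of $k$ disjoint pairs. If $k/N\to\xi$ and $k/M\to\eta$, with $\xi,\eta\in(0,1)$, then in probability

$$E_{N,M,k}\to\frac{|\Omega|}{\pi}\,\frac{\eta(1-\xi)\ln(1-\xi)-\xi(1-\eta)\ln(1-\eta)}{\xi-\eta}.\tag{15}$$

For $\xi=\eta$ the limit is $\frac{|\Omega|}{\pi}[-\ln(1-\xi)-\xi]$.

To prove this, give every red–blue pair the gain $\theta$. At densities $n_1,n_2$, the smallest red and blue values of $\|\mathbf x\|^2$ are independent exponential variables, so

$$Z(\theta)=\frac{n_2e^{-\pi n_1\theta}-n_1e^{-\pi n_2\theta}}{n_2-n_1},$$

extended by continuity to $n_1=n_2$. The cost $E_{N,M,k}$ is convex in $k$, being the value of a minimum cost flow. It is therefore the Legendre transform in $\theta$ of the largest weight of a matching. By Eq. (8) and concavity in $\theta$, its limit is

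$$|\Omega|\max_{\theta\ge0}\left[\xi n_1\theta+\pi^{-1}\ln Z(\theta)\right],\qquad \xi n_1=\eta n_2 .$$

The maximum is attained at the finite $\theta$ where $(1-\xi)Z=e^{-\pi n_2\theta}$ and $(1-\eta)Z=e^{-\pi n_1\theta}$. Eliminating $\theta$ and $Z$ gives Eq. (15).

***Assignment problem with several colors.*** Suppose that every point must be sent to a point of another color, and that all $p_c<1/2$. Then $R$ is the length of the initial run of equal colors, and

$$\mathcal E_N\to\frac{2|\Omega|}\pi\ln\left(1+\sum_c\frac{p_c}{1-2p_c}\right).\tag{16}$$

Three equally frequent colors cost exactly twice as much as Eq. (12).

***Assignment problem on the unit cube.*** A third coordinate can be regarded as a type. This reduces the problem in $d=3$ to a gas on a line. For $P>0$ let $T_P$ be the operator on $L^2(0,\infty)$ with kernel

$$T_P(r,r')=2\pi\sqrt{rr'}\int_{\sqrt{r^2+r'^2}}^\infty\exp\left[-Pt-\pi\int_0^t\max\{0,\,r^2-u^2,\,r'^2-(t-u)^2\}\,du\right]dt .\tag{17}$$

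**Theorem 3.** *The equation $\|T_P\|=1$ has a unique solution $P_*>0$. For $N$ independent uniform points in $[0,1]^3$, the least cost $\mathcal E_N$ of a permutation without fixed points satisfies $N^{-1/3}\mathcal E_N\to2P_*/\pi$ in $L^1$.*

***Conclusions.*** Under a strict Hall condition, the limiting cost of a planar quadratic assignment problem is given by one statistic of its graph of allowed pairs. The resulting family contains purely Euclidean problems, has the RAP values as limits, and is solvable all the way between. The quadratic cost is essential to our argument. So is the freedom of $\sigma$ to use odd cycles: for perfect matchings of a single set, Eq. (12) gives only the lower bound $|\Omega|\ln2/\pi$. We have not treated equality in Eq. (2), where the long-range electrostatic fluctuations of [11] come into play.

## Supplemental material

### Counting the vertices of the dual polyhedron

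Consider real weights $s$ on $\{1,\dots,n\}$. Let $\mathcal A\subset\mathbb Z^n$ consist of the *roots* $e_i$ and the *edges* $e_i+e_j$, $i<j$. Put $s_\alpha=0$ for a root and $s_\alpha=s_{ij}$ for an edge. By Birkhoff's theorem on doubly stochastic matrices and linear programming duality [16],

$$\tfrac12W(s)=\max\Big\{\sum_\alpha m_\alpha s_\alpha:\ m\ge0,\ \sum_\alpha m_\alpha\alpha=(1,\dots,1)\Big\}=\min_{a\in\mathcal P(s)}\sum_ia_i,\tag{18}$$

where $\mathcal P(s):=\{a\in\mathbb R^n:\alpha\cdot a\ge s_\alpha\ \forall\alpha\in\mathcal A\}$. A permutation corresponds to the symmetric part of its matrix, with the roots on the diagonal. In particular, a maximizer never uses a negative weight.

Call $s$ *generic* if the $s_{ij}$, $i<j$, are linearly independent over $\mathbb Q$. Every linear relation in $\mathcal A$ involves an edge. So for generic $s$, the constraints that are tight at any point of $\mathcal P(s)$ are linearly independent. This has three consequences.

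1. At each vertex of $\mathcal P(s)$ the tight constraints form a basis $B\subset\mathcal A$. We call it a *vertex basis*, and write $r(B)$ for its number of roots.
2. The optimal $m$ is unique. Hence $K(s)$ is well defined, and it is constant near $s$. The support of $m$ consists of disjoint roots, single edges and odd cycles, since the edges of an even cycle are dependent.
3. By strict complementarity [16], there is a dual optimum whose tight constraints are exactly the support of $m$.

**Lemma 1.** *For generic $s$ and $\tau>0$,*

$$Q(s):=\sum_{B}|\det B|\,(1+\tau)^{r(B)}\tau^{\,n-r(B)}=\sum_{S\subseteq\{1,\dots,n\}}\tau^{\,n-|S|+K(s|_S)},\tag{19}$$

*where $B$ runs over the vertex bases.*

For unweighted bipartite graphs, related counts appear in the theory of root polytopes [17]. Our proof counts the solutions of a polynomial system in two ways. The first count is the degeneration argument associated with Kouchnirenko's theorem [18].

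*Proof.* Call $S$ *perfect* if $K(s|_S)=|S|$; the empty set is perfect. We first show that

$$\sum_B|\det B|=\#\{S:\ S\text{ perfect}\}.\tag{20}$$

Let $L$ be large, and let $b_i=1+o(1)$ be numbers to be chosen below. Define $\Phi:\mathbb C^n\to\mathbb C^n$ by

$$\Phi_i(z):=z_i\Big(b_i+\sum_{j\ne i}e^{Ls_{ij}}z_j\Big).$$

Equivalently $\Phi=\sum_\alpha b_\alpha M_\alpha\,\alpha$, where $M_\alpha(z):=e^{Ls_\alpha}z^\alpha$, $b_{e_i}:=b_i$, and $b_\alpha:=1$ for edges. Let $X$ be the bounded open set on which all $|M_\alpha|<1$.

There is $\delta>0$ such that, at each $a\in\mathcal P(s)$, the constraints with slack less than $\delta$ lie in a common vertex basis. Indeed, the total slack of a given subset of $\mathcal A$ attains its minimum at a vertex. That minimum is positive unless the subset lies in a vertex basis.

Put $|z_i|=e^{-La_i}$ and pass to the closure. We find that every $z$ in the closure of $X$ has a vertex basis $B$ with

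$$|M_\alpha(z)|\le e^{-L\delta}\quad\text{for all }\alpha\notin B.\tag{21}$$

On $\partial X$ some $|M_\alpha|$ equals one. Since $B$ is linearly independent, $\|\Phi\|\ge\kappa>0$ on $\partial X$, uniformly for large $L$. Thus the Brouwer degree of $\Phi$ on $X$ is the same at all values $y$ with $\|y\|<\kappa$. As $\Phi$ is holomorphic, this degree is the number of preimages whenever they are all nondegenerate.

*First count.* Fix such a $y$ whose coordinates $y^B_\alpha$, in every vertex basis, are nonzero and of modulus less than one. Suppose $\Phi(z)=y$ with $z\in X$. By Eq. (21), $M_\alpha(z)=y^B_\alpha+o(1)$ for all $\alpha$ in some vertex basis $B$. If $v$ is the corresponding vertex, the variables $\zeta_i:=e^{Lv_i}z_i$ therefore stay in a compact subset of $(\mathbb C\setminus\{0\})^n$.

In these variables $\Phi$ converges locally uniformly to $\sum_{\alpha\in B}\zeta^\alpha\alpha$. This map takes the value $y$ at exactly $|\det B|$ points, all nondegenerate. For large $L$, each of them gives exactly one nondegenerate preimage under $\Phi$, and this preimage lies in $X$. Different vertices give different preimages. The degree is thus $\sum_B|\det B|$.

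*Second count.* Take $y=0$. A zero of $\Phi$ with support $S$ solves the linear system

$$\sum_{j\in S\setminus\{i\}}e^{Ls_{ij}}z_j=-b_i,\qquad i\in S.$$

Let $a$ be a strictly complementary dual optimum for $s|_S$, and now put $\zeta_i:=e^{La_i}z_i$. The system becomes

$$\sum_{j\in S\setminus\{i\}}e^{L(s_{ij}-a_i-a_j)}\zeta_j=-b_ie^{-La_i},\qquad i\in S.\tag{22}$$

Its matrix tends to the adjacency matrix of the optimal support. The limit has a zero row at each fixed point. It is invertible on the moved points, because single edges and odd cycles have invertible adjacency matrices.

If $S$ is perfect, then all $a_i>0$. Eq. (22) has a unique solution, which tends to zero. The corresponding $z$ therefore lies in $X$.

If $S$ is not perfect, suppose a solution lies in $X$. At fixed points $a_i=0$, so $|\zeta_i|<1$. The rows of the moved points then show that all of $\zeta$ is bounded. The row of a fixed point now reads $o(1)=-b_i$, which is impossible.

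For perfect $S$, the numbers $z_i$ with $i\in S$, and $b_i+\sum_{j\in S}e^{Ls_{ij}}z_j$ with $i\notin S$, are nonzero linear forms in $b$. Choose $b$ so that none of these finitely many forms vanishes. Then each perfect $S$ is the support of exactly one zero in $X$. The Jacobian there is block triangular with invertible blocks. This proves Eq. (20).

*Refinement.* Fix $J\subseteq\{1,\dots,n\}$. We claim that

$$\sum_{B\supseteq\{e_k:\,k\in J\}}|\det B|=\#\{S\supseteq J:\text{ the optimum for }s|_S\text{ fixes exactly }J\}.\tag{23}$$

Both sides vanish if some weight inside $J$ is positive. Otherwise, for $i,j\notin J$ put $u_i:=\max(\{0\}\cup\{s_{ik}:k\in J\})$ and $s'_{ij}:=s_{ij}-u_i-u_j$. The weights $s'$ are generic.

The face $\{a_J=0\}$ of $\mathcal P(s)$ is $u+\mathcal P(s')$, and corresponding vertex bases have the same $|\det|$. By complementary slackness and the same translation of dual variables, the optimum for $s|_S$ fixes exactly $J$ if and only if $S\setminus J$ is perfect for $s'$. So Eq. (23) is Eq. (20) for $s'$.

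Multiplying Eq. (23) by $\tau^{n-|J|}$ and summing over $J$ gives Eq. (19). ∎

The binomial theorem turns Eq. (19) into

$$\sum_S(-1-\tau)^{n-|S|}Q(s|_S)=\sum_S(-1)^{n-|S|}\tau^{K(s|_S)}=:\Psi(s).\tag{24}$$

For $0<\tau<1$ we have $|\Psi|\le2^n$. Also $\Psi=0$ if all the weights at some point are negative, since the terms then cancel in pairs.

### Proof of the exact identity

We prove Theorem 2(a). Replacing $g_{ij}$ by $\max(g_{ij},-1)$ changes nothing, so we assume that the gains are finite. Note that

$$s^\tau_{ij}=g_{ij}-(1-\tau)\left(\|\mathbf x_i\|^2+\|\mathbf x_j\|^2\right)-\tau\|\mathbf x_i-\mathbf x_j\|^2.\tag{25}$$

Only the points in the disk $\|\mathbf x\|^2\le\Theta/(1-\tau)$ therefore matter. For fixed $n$ and $g$, the weights $s^\tau(\mathbf x)$ are generic for almost every $\mathbf x\in(\mathbb R^2)^n$, because a nontrivial linear combination of them is a nonconstant polynomial.

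Fix $n$ and $g$. Let $\omega_{ij}$, $i<j$, be independent variables with a common smooth density supported in $[-1,1]$. Let $\chi(t):=\Pr[t+\omega_{12}\le0]$, and define

$$F(s):=\int_{\mathbb R_+^n}\sum_S(-1)^{n-|S|}\prod_{\substack{i<j\\ i,j\in S}}\chi(s_{ij}-a_i-a_j)\,da.\tag{26}$$

The integrand vanishes when some $a_i$ is large, so $F$ is smooth. Moreover $F=0$ if all the weights at some point are below $-1$.

Write $\partial_{ij}:=\partial/\partial s_{ij}$ and $D_i:=\sum_{j\ne i}\partial_{ij}$. Let $\mathsf H$ be the symmetric matrix of commuting operators with $\mathsf H_{ii}=D_i$ and $\mathsf H_{ij}=-\tau\partial_{ij}$.

**Lemma 2.** *The function $(\det\mathsf H)F$, evaluated at $s$, is the average of $\Psi(s+\omega)$ over $\omega$. Moreover*

$$\int_{(\mathbb R^2)^n}[(\det\mathsf H)F](s^\tau(\mathbf x))\,d\mathbf x=\pi^nF(g).\tag{27}$$

*Proof.* We have

$$\mathsf H=(1+\tau)\sum_iD_i\,e_ie_i^{\mathsf T}+\tau\sum_{i<j}(-\partial_{ij})(e_i+e_j)(e_i+e_j)^{\mathsf T}.$$

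The Cauchy–Binet formula gives

$$\det\mathsf H=\sum_B(\det B)^2(1+\tau)^{r(B)}\tau^{n-r(B)}\prod_{e_i\in B}D_i\prod_{e_i+e_j\in B}(-\partial_{ij}),$$

where $B$ now runs over *all* bases contained in $\mathcal A$.

On the integrand of Eq. (26), $D_i$ acts as $-\partial/\partial a_i$. It therefore replaces the integration over $a_i$ by evaluation at $a_i=0$. The operator $-\partial_{ij}$ kills the term $S$ unless $i,j\in S$. In that case it replaces the factor $\chi$ by the density of $\omega_{ij}$ at $a_i+a_j-s_{ij}$.

In a surviving term, every $i\notin S$ is thus an isolated root of $B$, and the rest of $B$ is a basis $B_S$ on $S$. Use the quantities $a_i+a_j-s_{ij}$, for the edges of $B$, as integration variables. The integral becomes

$$|\det B|^{-1}\Pr\left[B_S\text{ is a vertex basis for }(s+\omega)|_S\right].$$

Summing over $B$ and $S$ gives the average of the left side of Eq. (24), evaluated at $s+\omega$. This proves the first assertion.

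Eq. (27) is a form of the reduction formula of [15], and we include a short proof. For a real symmetric matrix $Y$, let $f(Y)$ be $F$ evaluated at $s_{ij}=g_{ij}-Y_{ii}-Y_{jj}+2\tau Y_{ij}$. In these variables $\mathsf H_{ii}=-\partial/\partial Y_{ii}$ and $\mathsf H_{ij}=-\frac12\partial/\partial Y_{ij}$. Eq. (27) concerns only the Gram matrices $Y_{ij}=\mathbf x_i\cdot\mathbf x_j$.

Since $\tau<1$, the support of $f$ meets the positive semidefinite cone in a compact set. We may therefore make $f$ compactly supported without changing it near the cone. Fourier inversion applied to $e^{\operatorname{tr}Y}f(Y)$ writes $f$ as a superposition, with a Schwartz weight, of functions $e^{-\operatorname{tr}HY}$. Here $H$ is complex symmetric, with real part the identity.

For each such function, $\det\mathsf H$ produces the factor $\det H$. The Gaussian integral over $(\mathbb R^2)^n$ equals $\pi^n/\det H$. The product is $\pi^n$ times the value at $Y=0$, and Fubini's theorem gives Eq. (27). ∎

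Now shrink the support of $\omega$ to zero. Since $\Psi$ is constant near generic weights, dominated convergence and the substitution $a_i=\|\mathbf x_i\|^2$ give

$$\int\sum_S(-1)^{n-|S|}\tau^{K(s^\tau|_S)}\,d\mathbf x=\int\sum_S(-1)^{n-|S|}\,\mathbf 1\!\left[g_{ij}\le\|\mathbf x_i\|^2+\|\mathbf x_j\|^2\text{ on }S\right]d\mathbf x.\tag{28}$$

Both integrands vanish unless all the points lie in the disk introduced above.

Let $\mu$ be the mean number of Poisson points in that disk. If a bounded functional has mean $f_k$ on $k$ independent points of the disk, with their types and gains, then its Poisson mean is

$$e^{-\mu}\sum_k\frac{\mu^k}{k!}f_k=\sum_n\frac{\mu^n}{n!}\sum_{k=0}^n(-1)^{n-k}\binom nkf_k .$$

Average Eq. (28) over types and gains. It then says that these series agree term by term for the two sides of Eq. (7). ∎

### The infinite volume limit

We prove Theorem 2(b). By Eq. (18), deleting a point changes $W$ by at most twice the largest positive weight. Changing each weight by at most $\epsilon$ changes $W$ by at most $\epsilon$ times the number of points.

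Replace $g$ by $g+\theta$, with $\theta\le1$. Positive weights occur only at bounded distance. Cutting a region into squares therefore changes $W$ by at most a constant times the number of points near the cuts.

It follows that $\overline{W_L(\theta)}/L^2=w(\theta)+O(1/L)$, uniformly in $\theta\le1$, for some function $w$. This function is Lipschitz and vanishes for $\theta\le-\Theta$. The law of large numbers for independent squares gives $W_L(\theta)/L^2\to w(\theta)$ in $L^1$.

To identify $w(0)$, let $\lambda:=1-\tau\to0$. By Eq. (25), the relevant points for the weights $s^\tau+\theta$ lie in a disk of radius $O(\lambda^{-1/2})$. Cover it by squares of fixed side $L$. The cuts change $\lambda W(s^\tau+\theta)$ by $O(1/L)$ in mean.

In the square with center $\mathbf c$, the weights differ by $O_L(\sqrt\lambda)$ from the homogeneous weights with shift $\theta-2\lambda\|\mathbf c\|^2$. The squares contribute independently, with bounded variances. Letting $\lambda\to0$ and then $L\to\infty$, we get

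$$\lambda W(s^\tau+\theta)\to\int_{\mathbb R^2}w(\theta-2\|\mathbf y\|^2)\,d\mathbf y=\frac\pi2\int_{-\infty}^\theta w(t)\,dt\qquad\text{in }L^1.$$

For $\theta>0$, Eq. (4) implies

$$W(s^\tau)-W(s^\tau-\theta)\le\theta K(s^\tau)\le W(s^\tau+\theta)-W(s^\tau).$$

Hence $\lambda K(s^\tau)\to\pi w(0)/2$ in probability. Bounded convergence in Eq. (7) yields $Z=e^{-\pi w(0)/2}$, which is Eq. (8). ∎

The same estimates prove Eq. (10), and its analog used for Eq. (15). Tile $\sqrt N\,\Omega$ by squares of side $L$, discarding those that meet the boundary. The density $\rho$ is uniformly continuous and the color fractions converge. We can therefore couple the sample with a Poisson process of constant intensity in each square, by adding and deleting $o(N)$ points in mean. This changes $W$ by $o(N)$, and the cuts change it by $O(N/L)$. Summing over the independent squares and using Eqs. (8) and (9) gives Eq. (10).

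### Removal of the penalty

Here $d=2$ or $3$. An obligatory fixed point pays $t:=\theta N^{-2/d}$, and $V_N(\theta)$ is the optimum. Let $U(\theta)$ be the largest number of obligatory fixed points in an optimal permutation. The following expansion argument is in the spirit of those used in mean field problems [5].

**Lemma 3.** *Under Eq. (2) there are constants $C,\kappa>0$ such that $\overline{U(\theta)}\le CNe^{-\kappa\theta}$ for all large $N$ and all $1\le\theta\le N^{2/d}$.*

*Proof.* Let $\ell$ be a large integer, to be fixed below, and let $\epsilon:=t/(2\ell+1)$. Partition $\Omega$ into cells of squared diameter at most $\epsilon$ and volume comparable to $\epsilon^{d/2}$. Since $\Omega$ is Lipschitz, the Voronoi cells of a maximal $\sqrt\epsilon/2$-separated set will do.

Let $\mu$ be the mean number of points in a cell. Put $q_0:=\frac14\min_{c\in\mathcal O}\sum_{c'}q_{cc'}p_{c'}$, which is positive by Eq. (2). For a small $\delta>0$, call the cell *good* if the following hold inside it.

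1. The number of points of each color $c$ is within $\delta\mu$ of $p_c\mu$.
2. Each obligatory point has at least $q_0\mu$ links.
3. Whenever $q_{cc'}>0$, any two disjoint sets of colors $c$ and $c'$, each of at least $\delta\mu$ points, are joined by a link.

Chernoff bounds control the first two conditions. Given the first, a union bound shows that the third fails with probability at most $Ce^{C\mu-\kappa\delta^2\mu^2}$. So for fixed $\ell$ and $\delta$, a cell is bad with probability at most $Ce^{-\kappa\theta}$. By enlarging $C$ we may assume $\theta$ so large that $\delta\mu\ge2$.

*Expansion in a good cell.* Let $A$ be a nonempty set of obligatory points in a good cell, with no link inside $A$. Let $A'$ be the set of its neighbors in the cell. We claim that $|A'|\ge(1+\gamma)|A|$, where $\gamma>0$ and $\delta$ depend only on $p$, $q$ and $\mathcal O$.

Let $I$ be the set of colors that occur at least $3\delta\mu$ times in $A$. If $I$ is empty, then $|A|=O(\delta)\mu$ while $|A'|\ge q_0\mu$. Otherwise condition 3 gives $I\cap\Gamma(I)=\emptyset$. It also shows that $A'$ misses fewer than $\delta\mu$ points of each color in $\Gamma(I)$. Thus

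$$|A'|\ge[p(\Gamma(I))-O(\delta)]\mu,\qquad|A|\le[p(I)+O(\delta)]\mu,$$

and Eq. (2) proves the claim for small $\delta$.

*Fixed points lie near bad cells.* Let $\sigma$ be optimal. Put $h_i=t/2$ for obligatory points and $h_i=0$ otherwise. Take a dual optimum $a$ in Eq. (18), with edges restricted to links, and let $\varphi_i:=h_i-a_i$. Then $\varphi_i\le h_i$, with equality at fixed points. On every link $\varphi_i+\varphi_j\le\|\mathbf x_i-\mathbf x_j\|^2$, with equality on the links used by $\sigma$. In particular, used links have length at most $\sqrt t$.

Suppose that the obligatory point $i$ is fixed, and that all cells within distance $2\ell\sqrt t$ of it are good. Set $A_0:=\{i\}$. Let $A_k'$ be the set of points linked to a point of $A_k$ in their own cell, and let $A_{k+1}:=\sigma(A_k')$. For $k\le\ell$, the set $A_k$ stays within distance $2\ell\sqrt t$ of $\mathbf x_i$.

We show by induction that $\varphi\ge t/2-k\epsilon$ on $A_k$. If this holds for some $k<\ell$, then $\varphi\le(k+1)\epsilon-t/2<0$ on $A'_k$. So every $j\in A'_k$ is moved, and $\varphi_{\sigma(j)}\ge-\varphi_j$ gives the bound for $k+1$.

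For $k<\ell$ this bound gives $\varphi>\epsilon/2$ on $A_k$. Hence $A_k$ consists of obligatory points and has no link within any cell. Applying the expansion property cell by cell yields $|A_\ell|\ge(1+\gamma)^{\ell-1}q_0\mu$.

However, the cells in question contain at most $C\ell^{3d/2}\mu$ points, with $C$ independent of $\ell$. This is a contradiction once $\ell$ is fixed large enough. Every obligatory fixed point is therefore within a bounded number of cells of a bad cell. Summing over cells and using the Cauchy–Schwarz inequality proves the lemma. ∎

The function $V_N$ is concave and nondecreasing, with derivative $N^{-2/d}U(\theta)$ almost everywhere. At $\theta=N^{2/d}$, Lemma 3 gives $U=0$ outside an event of superpolynomially small probability. When $U=0$, an admissible permutation exists and $V_N=\mathcal E_N$. On the exceptional event both quantities are $O(N)$. Integrating Lemma 3 therefore gives

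$$\limsup_{N\to\infty}N^{2/d-1}\,\overline{|\mathcal E_N-V_N(\theta)|}\le Ce^{-\kappa\theta}.\tag{29}$$

For $d=2$, combine this with Eq. (10). As $y\to\infty$, $\mathcal Z(y)$ increases to $\overline{2^R}$, and Eq. (29) forces this limit to be finite. Monotone convergence completes the proof of Theorem 1. ∎

### Evaluation of the cost on the unit cube

We prove Theorem 3. Consider a Poisson process of unit density in the slab $\mathbb R^2\times[0,L]$, with penalty $\theta$ for each fixed point. Regard the third coordinate $u$ as a type, with $g_{ij}=\theta-(u_i-u_j)^2$.

By Theorem 2, the cost per unit area is $\frac2\pi\ln\Xi_L$, where $\Xi_L:=e^{\pi\theta L/2}Z$. Here $Z$ is the probability that a Poisson process $(u_i,\varphi_i)$ of intensity $\pi$ on $[0,L]\times(-\infty,\theta/2]$ satisfies

$$\varphi_i+\varphi_j\le(u_i-u_j)^2\quad\text{for all }i\ne j.\tag{30}$$

The cutting argument above works equally with cubes. It shows that $P_\theta:=\lim_{L\to\infty}L^{-1}\ln\Xi_L$ exists, and that $N^{-1/3}V_N(\theta)\to2P_\theta/\pi$ in $L^1$.

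Condition on the points with $\varphi_i=r_i^2>0$, ordered so that $u_1<\dots<u_n$. Among these points, Eq. (30) for consecutive pairs implies Eq. (30) for all pairs. Points with $\varphi\le0$ never conflict with one another. They must only avoid a region of area

$$\int_0^L\max_i\,[r_i^2-(u-u_i)^2]_+\,du .$$

Each $r_i$ is at most the distance to either neighbor. So between two consecutive points, only their own two parabolas contribute to this area.

The weight of a configuration thus factorizes over the gaps. For $P>0$ we obtain

$$\int_0^\infty e^{-PL}\,\Xi_L\,dL=\frac1P+\sum_{n\ge1}\langle f,T_{P,\theta}^{\,n-1}f\rangle .\tag{31}$$

Here $T_{P,\theta}$ is the restriction of the kernel (17) to $r,r'\le\sqrt{\theta/2}$, and

$$f(r):=\sqrt{2\pi r}\int_0^\infty\exp\Big[-Pt-\pi\int_0^t(r^2-u^2)_+\,du\Big]dt>0$$

accounts for each end of the interval.

The kernel is symmetric and satisfies

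$$0<T_P(r,r')\le\frac{2\pi\sqrt{rr'}}{P}\,e^{-\frac{2\pi}3\max(r,r')^3}.$$

So $T_P$ and $T_{P,\theta}$ are Hilbert–Schmidt, and their norms are eigenvalues with positive eigenfunctions. These norms are continuous and strictly decreasing in $P$, and they vanish as $P\to\infty$. They diverge as $P\to0$, because the inner integral in Eq. (17) is constant for $t\ge r+r'$. In particular, $P_*$ exists and is unique.

The series in Eq. (31) converges exactly when $\|T_{P,\theta}\|<1$. The abscissa of convergence of the left side is $P_\theta$, so $\|T_{P_\theta,\theta}\|=1$. As $\theta\to\infty$, $T_{P,\theta}\to T_P$ in norm for each $P$, and therefore $P_\theta\to P_*$. Eq. (29) with $d=3$ concludes the proof. ∎

## References

[1] M. Mézard and G. Parisi, J. Physique Lett. **46**, 771 (1985).

[2] D. Aldous, Random Struct. Algorithms **18**, 381 (2001).

[3] D. Coppersmith and G. B. Sorkin, Random Struct. Algorithms **15**, 113 (1999).

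[4] S. Linusson and J. Wästlund, Probab. Theory Relat. Fields **128**, 419 (2004); C. Nair, B. Prabhakar and M. Sharma, Random Struct. Algorithms **27**, 413 (2005).

[5] J. Wästlund, Acta Math. **204**, 91 (2010); Ann. Math. **175**, 1061 (2012).

[6] C. Lucibello, E. M. Malatesta, G. Parisi and G. Sicuro, J. Stat. Mech. (2018) 053301.

[7] J. Beardwood, J. H. Halton and J. M. Hammersley, Proc. Cambridge Philos. Soc. **55**, 299 (1959); J. E. Yukich, *Probability Theory of Classical Euclidean Optimization Problems* (Springer, 1998).

[8] A. R. Wade, Adv. Appl. Probab. **39**, 326 (2007); F. Avram and D. Bertsimas, Ann. Appl. Probab. **2**, 113 (1992).

[9] M. Mézard and G. Parisi, J. Physique **49**, 2019 (1988); J. Houdayer, J. H. Boutet de Monvel and O. C. Martin, Eur. Phys. J. B **6**, 383 (1998); C. Lucibello, G. Parisi and G. Sicuro, Phys. Rev. E **95**, 012302 (2017).

[10] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, Phys. Rev. E **90**, 012118 (2014).

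[11] S. Caracciolo and G. Sicuro, *Quadratic stochastic Euclidean bipartite matching problem*, arXiv:1510.02320.

[12] L. Ambrosio, F. Stra and D. Trevisan, Probab. Theory Relat. Fields **173**, 433 (2019); L. Ambrosio, M. Goldman and D. Trevisan, arXiv:2110.14372.

[13] V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan, arXiv:2609.08717.

[14] D. Benedetto, E. Caglioti, S. Caracciolo, M. D'Achille, G. Sicuro and A. Sportiello, arXiv:2008.01462.

[15] G. Parisi and N. Sourlas, Phys. Rev. Lett. **46**, 871 (1981); D. C. Brydges and J. Z. Imbrie, Ann. Math. **158**, 1019 (2003).

[16] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, 1986).

[17] A. Postnikov, Int. Math. Res. Not. **2009**, 1026 (2009); H. Ohsugi and A. Tsuchiya, Selecta Math. **26**, 59 (2020).

[18] A. G. Kouchnirenko, Invent. Math. **32**, 1 (1976); B. Huber and B. Sturmfels, Math. Comp. **64**, 1541 (1995).
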